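# The Price of Unknown Traffic Statistics in Keyless, ACK-driven Anti-jamming Spectrum Access

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit learning has been proposed as a way for a secondary sender and receiver to cope with unknown primary traffic and jamming without a shared secret. Each end of the link then has small regret, but this does not tell us how the link compares with one that knows the statistics. We study the best fraction $\alpha^*(T)$ of the known-statistics throughput that can be guaranteed over $T$ timeslots. There are $n$ independent memoryless channels, and the known-statistics throughput is at least $n^{-3}$. The jammer blocks $k_j$ channels per timeslot, knows the statistics and overhears the past. The users learn from delivery outcomes, which do not separate jamming from other losses. If $k_j\le 4n/5$ and $T$ exceeds a fixed polynomial in $n$, we prove that $\alpha^*(T)=\Theta(\min\{1,(k+\ln T)/k_j\})$, where $k$ is the larger of the users' numbers of radios. Thus, when $k\ll k_j$, a constant fraction takes time exponential in $k_j$. For single radios and superpolynomial $T$ we obtain the sharp law $\alpha^*(T)\sim 1-T^{-2/k_j}$, provided that $\ln T=o(k_j)$ or $k_j\sim n$. One ACK-driven protocol attains both results. The barrier disappears if the sender can also learn from exact sensing results.

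## I. Introduction

Wang, Su, Ren and Xing [16] identified two obstacles to opportunistic spectrum access. Secondary users do not know the primary traffic statistics, and a jammer who does know them can predict the users' behavior. Their protocol runs a non-stochastic bandit algorithm at each end of the link. To keep the two ends consistent, it computes rewards from acknowledgements (ACKs) and treats jammed and collided packets alike. When the sender is always active, each end has regret $O(k\sqrt{Tn\ln n})$. Here $k=\max\{k_s,k_r\}$, and $k_s,k_r$ are the numbers of radios at the sender and receiver.

These bounds suggest that ignorance of the statistics stops mattering after polynomially many timeslots. However, each bound takes the other end's choices as given. Neither compares the link with one that knew the statistics from the start. We ask how close any protocol of this kind can come to that benchmark.

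The difficulty is that the jammer controls what the users measure. By jamming a good channel at random, it can make the channel look exactly like a poor one. Informed users would visit the good channels just often enough to tie up the jammer, and concentrate on the poor ones. Uninformed users have to search for this allocation.

Our results assume independent memoryless channels, a jammer who overhears the past, and a known-statistics throughput of at least $n^{-3}$. The contributions are as follows.

1. For any numbers of radios, $n\ge12$, $k_j\le4n/5$ and $T\ge n^{100}$, the best guaranteed fraction is $\Theta(\min\{1,(k+\ln T)/k_j\})$ (Theorem 1). The impossibility half needs only $T\ge n^2$, and it holds even if the users see the outcome on every channel. In particular, it covers every tuning of the anti-jamming protocol of [16].

2. For single radios and $\ln T/\ln n\to\infty$, the best fraction is at most $(1+o(1))(1-T^{-2/k_j})$. This is attained if $\ln T=o(k_j)$ or $k_j\sim n$ (Theorem 2). In the first case the answer is $(2+o(1))\ln T/k_j$. In the second, the fraction crosses one half at $T=2^{n/2+o(n)}$.

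3. If the sender also learns from exact sensing results, polynomial time suffices for a fraction $1-6/n^2$ (Theorem 3). Relying on ACKs alone therefore has an exponential cost in time when $k\ll k_j$.

Section II gives the model and Section III reviews earlier work. Section IV studies the benchmark. Section V presents our protocol, Section VI proves the theorems, and Section VII concludes.

## II. Problem Statement

### A. System Model

There are $n$ channels, and $1\le k_s,k_r,k_j<n$. Channel $f$ is idle with unknown probability $\mu_f$, independently across channels and timeslots. This is the case $p_{01}=p_{11}$ of the Markov model in [16].

In timeslot $t$ the sender, receiver and jammer simultaneously choose sets $X_t,Y_t,J_t$ of at most $k_s,k_r,k_j$ channels, without seeing the current channel states. Let $c_{f,t}=1$ if $f$ is idle and $f\notin J_t$, and let $c_{f,t}=0$ otherwise. One packet is delivered and acknowledged on each channel of
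$$W_t=\{f\in X_t\cap Y_t:c_{f,t}=1\}.$$

The *record* consists of all past sets $X_t,Y_t$, the outcomes $c_{f,t}$ for $f\in Y_t$, and any messages the users have exchanged. A *protocol* determines each user's choices and messages from the record and that user's private coins. The two users' coins are independent. Our impossibility results allow free messages and use of the whole record, whereas our protocol uses only the ACKs.

Sensing may silence the sender on a busy channel, but its results are not an input to learning. This describes Algorithm 2 of [16]. It also describes a link whose losses arise at the receiver, where the sender cannot sense them.

### B. Adversary Model

The jammer knows $\mu$, the protocol and the record, and is computationally unrestricted.

Fix $\mu$ and the jammer's strategy and coins. Given the users' coins, the probability of a record is a product of three factors. Two are indicators that each user's recorded behavior agrees with that user's coins. The third is the probability of the recorded outcomes under the recorded choices, and it does not involve the users' coins. This is the usual rectangle property of communication protocols.

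It follows that, given the record, the next sets $X_t,Y_t$ are independent, with laws that depend on neither $\mu$ nor the jammer. Write $p_f=\Pr[f\in X_t]$, $q_f=\Pr[f\in Y_t]$ and $\nu_f=\Pr[c_{f,t}=1]$, all conditional on the record. Then
$$\mathbb E\big[|W_t|\ \big|\ \text{record}\big]=\sum_f\nu_fp_fq_f. \tag{1}$$

Our attacks use the record only to compute $p$ and $q$. For Algorithm 2 of [16] with sensing probability $\varepsilon=1$, the ACKs suffice for this.

## III. Related Work

**Uncoordinated anti-jamming communication.** Strasser et al. [13] introduced uncoordinated frequency hopping. Meier et al. [10] studied discovery on identical channels against a jammer of unknown strength. Hopping on about $2k_j$ channels appears there, and Lemma 1 extends it to unequal channels. Zhou and Jiang [17] strengthened the bandit approach with receiver regret $4k_r\sqrt{Tn\ln n}$ against oblivious jammers and better bounds in stochastic regimes. Their benchmark also takes the sender as given. Theorem 3 of [16] states an approximation factor of order $n/k$ when $k_j\le4n/5$, measured against a clairvoyant receiver. Our benchmark lets both ends use the statistics, so our results do not contradict these one-sided bounds.

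**Learning in unknown games.** Our benchmark is a team-maxmin value in the sense of von Stengel and Koller [15]. Basilico et al. [4] bounded what a team loses by randomizing independently. For two members the factor is at most the number of actions, and our flat template below uses the same idea. A single learner secures the value of an unknown matrix game in polynomial time [2], [11]; see [8] for recent refinements. Kosoy [9] and Appel and Kosoy [1] developed a general theory of regret against a maximin value, including lower bounds from environments that mimic a reference model. Lemma 5 is an elementary argument of that type. We know of no earlier result that determines the achievable fraction of a team's value as a function of the horizon.

**Covering.** Trade-offs between approximation quality and the logarithm of the number of queries are classical for convex bodies given by oracles [3], [5]. Our single-radio problem leads to covering the probability simplex in $\chi^2$-divergence. Tang [14] studies the analogous problem for KL divergence. We use the Jeffreys prior, familiar from universal coding, together with the stability of the Lévy distribution [6], [12].

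## IV. Multi-channel Access With Known Traffic Statistics

Let $\mathcal P(\ell)=\{p\in[0,1]^n:\sum_fp_f\le\ell\}$. For integer $\ell$ this polytope has integral vertices, so it is exactly the set of marginals of random sets of size at most $\ell$. Define
$$V=V(\mu)=\max_{p\in\mathcal P(k_s),\,q\in\mathcal P(k_r)}\ \min_{|J|=k_j}\ \sum_{f\notin J}\mu_fp_fq_f. \tag{2}$$
Users who know $\mu$ guarantee $V$ expected packets per timeslot by repeating a maximizer. By (1), they cannot guarantee more against the *greedy jammer*, which blocks the $k_j$ channels with the largest $\mu_fp_fq_f$.

A *plan* is a triple $(p,q,\theta)$ with $p\in\mathcal P(k_s)$, $q\in\mathcal P(k_r)$ and $x_f:=\mu_fp_fq_f\le\theta$ for all $f$. Its *value* is $\sum_fx_f-k_j\theta$.

The largest value of a plan is $V$. In one direction, jamming removes at most $k_j\theta$. In the other, take a maximizer in (2), let $\theta$ be the $k_j$-th largest $x_f$, and reduce $p_f$ wherever $x_f>\theta$.

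The *support* of a plan is $A=\{f:x_f>0\}$. We write $d=|A|$ and take $p=q=0$ outside $A$.

**Lemma 1:** Suppose $V>0$.

(a) Every optimal plan has $d\le2k_j+4k+1$.

(b) If $k_s=k_r=1$, some optimal plan has $p=q$, $\sum_fp_f=1$, $k_j<d\le2k_j$ and $\max_fp_f\le1/(d-k_j)$.

*Proof:* (a) Call $f\in A$ light if $p_f,q_f\le1/2$. At most $4k-2$ channels of $A$ are not light.

At most one light channel has $x_f<\theta$. If $f,g$ were two such channels, we could add $t(1,1,-1,-1)$ to $(p_f,q_f,p_g,q_g)$ for small $t$ of either sign. The value is strictly convex in $t$, which contradicts optimality.

Let $E$ be the set of light channels with $x_f=\theta$, and suppose $N=|E|>2k_j+2$. Let $P,Q$ be the totals of $p,q$ on $E$. Some $f\in E$ has $p_f/P+q_f/Q\ge2/N$. Delete it, and on the rest of $E$ multiply $p$ by $1+p_f/P$ and $q$ by $1+q_f/Q$. Multiply $\theta$ by the product $\tau\ge1+2/N$ of these two factors. The result is a plan whose value is larger by
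$$\theta[(N-1-k_j)(\tau-1)-1]>0.$$
Hence $N\le2k_j+2$, and (a) follows.

(b) Replacing both $p$ and $q$ by their average does not decrease any product $p_fq_f$. So we may take $p=q$ to be a probability vector on the channels with $\mu_f>0$. Put $t_f=\sqrt{\mu_f}\,p_f$, and fix the order of the $t_f$ at a maximizer of (2).

The feasible vectors $t$ with this order form a simplex, each of whose vertices is constant on its support. On this simplex the objective is a sum of squares of fixed coordinates, so some vertex is optimal. Its value is $r\theta$, where $r=d-k_j\ge1$.

Deleting $f$ and renormalizing gives value $(r-1)\theta/(1-p_f)^2$. Optimality therefore implies $(1-p_f)^2\ge1-1/r$, and so $p_f\le1/r$. Applying the same inequality to some $p_f\ge1/d$ gives $r\le d^2/(2d-1)<(d+1)/2$. Thus $d\le2k_j$. ■

The next lemma shows that a jammer gains nothing by hiding the support of an optimal plan. It allows the search to take place in $d$ dimensions rather than $n$.

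**Lemma 2:** Fix an optimal plan. Let $\nu_f=\mu_f(1-z_f)$ with $z\in\mathcal P(k_j)$, and let $\eta\ge0$. Suppose a set $S$ of $d$ channels satisfies
$$\nu_f\le\mu_g+\eta\qquad\text{for all }f\notin S,\ g\in S.$$
Then every bijection $\sigma:A\to S$ that fixes $A\cap S$ pointwise satisfies
$$\sum_{f\in A}p_fq_f\nu_{\sigma(f)}\ge V-n\eta.$$

*Proof:* A channel $f\in A\cap S$ contributes at least $x_f-\theta z_f$. A channel $f\in A\setminus S$, with $g=\sigma(f)\in S\setminus A$, contributes
$$p_fq_f\mu_g(1-z_g)\ge x_f(1-z_f)(1-z_g)-\eta\ge x_f-\theta(z_f+z_g)-\eta.$$
When we sum these bounds, each coordinate of $z$ appears at most once. ■

## V. Anti-jamming Access With Unknown Traffic Statistics

### A. Templates

Both $W_t$ and $V$ are symmetric in the two users, so we may assume $k_s=k$. Otherwise the users exchange the roles described below.

The sender ranks the channels by the best quality they have shown. It then tries random *templates*, which assign an access probability to each rank. A template $u$ of dimension $d$ has $u_i=\min\{1,k\lambda_i\}$ for $i\le d$ and $u_i=0$ for $i>d$. The probability vector $\lambda$ is of one of three types:

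- *Flat:* $\lambda_i=1/d$.
- *Uniform:* $\lambda$ is uniformly distributed on the simplex.
- *Jeffreys:* $\lambda_i=Z_i^2/\sum_{h\le d}Z_h^2$, for independent standard normal variables $Z_i$.

We say that $u$ *$\alpha$-covers* a pair $(p,q)$ if some $q'\in\mathcal P(k_r)$ has $u_iq'_i\ge\alpha p_iq_i$ for all $i$. The sender only needs to find a covering template, because the receiver can compete with $q'$ by online linear optimization.

### B. The Proposed Protocol

Let $n\ge12$ and $T\ge n^{100}$. Set
$$\gamma=n^{-2},\qquad \xi=n^{-7},\qquad H=\lceil n^{27}\ln T\rceil,\qquad M=\lfloor T/(3n^{10}H)\rfloor.$$
We have not optimized the powers of $n$, and the protocol is not meant to be practical. Time is divided into blocks of $H$ timeslots. In each timeslot, each user draws a fresh set with its current marginals.

---

**Algorithm 1** ACK-driven Template Search

**Receiver.** Let $\mathcal Q=\{(1-\gamma)q+(\gamma/n)\mathbf 1:q\in\mathcal P(k_r)\}$. Start each block at any point of $\mathcal Q$. After a timeslot played with marginals $q_t$, add $1/(n^3\sqrt H\,q_{f,t})$ to each coordinate $f\in W_t$, and take the Euclidean projection onto $\mathcal Q$.

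**Sender.** Draw $M$ independent templates, each with a uniformly random type and a uniformly random dimension in $\{1,\dots,n\}$. Set the target $v=n$ and all scores $h_f=0$. Repeat the following *sweep* until time $T$.

1. Rank the channels by decreasing score.
2. For each template $u$ in turn, play blocks with marginals $p_f=(1-\gamma)u_{\mathrm{rank}(f)}+\gamma/n$ until a block *fails*, meaning that it delivers fewer than $vH$ packets. After every block, set $h_f\leftarrow\max\{h_f,\ \xi\lfloor\hat\nu_f/\xi-1\rfloor\}$, where
$$\hat\nu_f=\frac1H\sum_{t\in\text{block}}\frac{\mathbf 1[f\in W_t]}{p_fq_{f,t}}.$$
3. If no score changed during the sweep, set $v\leftarrow v-\xi$.

---

The sender can compute $q_t$ from the ACKs. Neither user needs to know $k_j$, and the templates may be revealed to the jammer.

## VI. Performance Analysis

**Definition 1:** An instance $\mu$ is *admissible* if $V(\mu)\ge n^{-3}$. The optimal fraction at horizon $T$ is
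$$\alpha^*(T)=\sup_{\text{protocols}}\ \inf_{\mu\text{ admissible}}\ \inf_{\text{jammers}}\ \frac{\mathbb E\sum_{t\le T}|W_t|}{T\,V(\mu)}.$$

Admissibility excludes instances that are hard merely because the channels are almost never idle. The greedy jammer shows that $\alpha^*(T)\le1$.

We use two standard results.

- *Hoeffding's inequality* [7]. A sum of $N$ martingale differences, each with conditional range at most $R$, exceeds $x>0$ with probability at most $e^{-2x^2/(NR^2)}$. The same bound holds for either tail of a sum sampled without replacement.
- *Online gradient ascent* [18]. Consider $H$ linear gains with gradients of norm at most $G$, on a compact convex set of diameter at most $D$. Projected gradient ascent with step $D/(G\sqrt H)$ has regret at most $DG\sqrt H$.

### A. The Guarantee of Algorithm 1

**Lemma 3:** Let $p\in\mathcal P(k)$ and $q\in\mathcal P(k_r)$ be supported on $\{1,\dots,d\}$, and let $0<\alpha<1$. Templates of dimension $d$ have the following properties.

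(a) The flat template $\min\{1,k/d\}$-covers $(p,q)$.

(b) A uniform template $\alpha$-covers $(p,q)$ with probability at least $(1-\alpha)^d$.

(c) Suppose $k=1$, $d\ge2$, and $p=q$ is a probability vector. Then a Jeffreys template $\alpha$-covers $(p,q)$ with probability at least $(1-\alpha)^{d/2}/(2d)$, and the flat template $1/(d\max_ip_i)$-covers it.

*Proof:* For (a), take $q'=q$. For (b), the same choice works whenever $\lambda_i\ge\alpha p_i/k$ for all $i$. This event is a scaled copy of the simplex, with relative volume $(1-\alpha\sum_ip_i/k)^{d-1}\ge(1-\alpha)^d$.

For (c), put $\chi=\sum_ip_i^2/\lambda_i\ge1$. Choosing $q'_i=p_i^2/(\chi\lambda_i)$ shows that the template $(1/\chi)$-covers $(p,p)$. For the flat template, $\chi\le d\max_ip_i$.

For a Jeffreys template, let $R=\sum_iZ_i^2$, which is independent of $\lambda$. The Laplace transform of the Lévy distribution is $\mathbb Ee^{-t/Z_1^2}=e^{-\sqrt{2t}}$ [6]. Since $\sum_ip_i=1$, the variable $\sum_ip_i^2/Z_i^2$ has the same transform as $1/Z_1^2$. Hence $R/\chi$ and $R\lambda_1$ have the same law.

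Dividing their moments by those of $R$ shows that $1/\chi$ and $\lambda_1$ have equal moments. Both are bounded, so both have the $\mathrm{Beta}(\frac12,\frac{d-1}2)$ distribution, whatever $p$ is. The beta function satisfies $\mathrm B(\frac12,\frac{d-1}2)\le\pi$, and therefore
$$\Pr[1/\chi\ge\alpha]\ge\frac1\pi\int_\alpha^1(1-x)^{(d-3)/2}dx\ge\frac{(1-\alpha)^{d/2}}{2d}.\qquad■$$

**Lemma 4:** Let $n\ge12$, $T\ge n^{100}$ and $0<\alpha\le1$. Fix an admissible instance and an optimal plan with support $A$. Suppose that, for every relabeling of $A$ by $\{1,\dots,d\}$, some type of $d$-dimensional template $\alpha$-covers the relabeled plan with probability at least $\omega$, where
$$\omega T\ge n^{42}\ln T.$$
Then Algorithm 1 delivers at least $(\alpha-6/n^2)VT$ packets in expectation against every jammer.

*Proof:* We may assume $\alpha>6\gamma$.

*One block.* Let $z_f$ be the fraction of the block during which $f$ is jammed, and put $\nu_f=\mu_f(1-z_f)$. Then $z\in\mathcal P(k_j)$. Each summand in $\hat\nu_f$ lies in $[0,n^6]$. Given the past and $J_t$, its mean is $\mu_f\mathbf 1[f\notin J_t]$. By Hoeffding's inequality,
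$$|\hat\nu_f-\nu_f|\le\xi\quad\text{for all channels and all complete blocks}, \tag{3}$$
except with probability at most $2nTe^{-2H/n^{26}}\le\gamma$. Assume (3) from now on.

The receiver runs gradient ascent with gradient $(\mathbf 1[f\in W_t]/q_{f,t})_f$, whose inner product with $q_t$ is $|W_t|$. We may take $D=\sqrt n$ and $G=n^{7/2}$. Hence the block's *rate*, in packets per timeslot, is at least
$$\max_{q\in\mathcal Q}\sum_fp_fq_f\hat\nu_f-n^4/\sqrt H.$$
Since $n^4/\sqrt H\le\xi$, every $q'\in\mathcal P(k_r)$ satisfies
$$\text{rate}\ge(1-2\gamma)\sum_fu_{\mathrm{rank}(f)}q'_f\nu_f-(n+1)\xi. \tag{4}$$

*The list.* We have $M\ge T/(12n^{37}\ln T)$, so $M\omega\ge3n^3$. Each template on the list covers a given relabeling with probability at least $\omega/(3n)$. Thus all relabelings are covered, except with probability at most $n!\,e^{-n^2}\le\gamma$. Assume this as well.

*The target.* By (3), we always have $h_f\le\mu_f$. After the update that follows a block, that block's $\nu_f$ is at most $h_f+3\xi$.

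Consider a completed sweep in which no score changes, and let $S$ contain the $d$ highest-ranked channels. In every block of the sweep,
$$\nu_f\le h_f+3\xi\le h_g+3\xi\le\mu_g+3\xi\qquad(f\notin S,\ g\in S).$$
Fix $\sigma$ as in Lemma 2. Some template covers the relabeling $f\mapsto\mathrm{rank}(\sigma(f))$. By Lemma 2 and (4), each block played with that template has rate at least
$$v_0=(1-2\gamma)\alpha V-(4n+1)\xi.$$
One of these blocks failed, so $v>v_0$. The target is lowered only after such sweeps. Since $(4n+2)\xi\le n^{-5}\le\gamma V$, at all times
$$v\ge v_0-\xi\ge(\alpha-3\gamma)V.$$

*Wasted time.* The scores are nondecreasing multiples of $\xi$ in $[0,1]$, so they change at most $n^8$ times in total. The target is lowered at most $n^8$ times. Hence at most $2n^8+1$ sweeps begin, each containing at most $M$ failed blocks.

Failed blocks and a final incomplete block therefore occupy at most $3n^8MH\le\gamma T$ timeslots. Every other block meets its target. The expected total is at least
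$$(1-2\gamma)(1-\gamma)(\alpha-3\gamma)VT\ge(\alpha-6\gamma)VT.\qquad■$$

### B. The Optimal Fraction for Any Number of Radios

A *mask* assigns a vector $\nu(p,q)\in[0,1]^n$ to each pair of marginals. An instance *realizes* the mask at $(p,q)$ if some random set of at most $k_j$ jammed channels makes the outcomes on any $k_r$ channels independent, with means $\nu_f(p,q)$.

**Lemma 5:** Fix a mask and a random admissible instance $\mu$. Suppose that, for every $(p,q)$:

(i) $\sum_f\nu_f(p,q)p_fq_f\le\alpha V(\mu)$ for all possible $\mu$;

(ii) $\mu$ realizes the mask at $(p,q)$ with probability at least $1-\zeta$.

Then $\alpha^*(T)\le\alpha+T\zeta$.

*Proof:* Fix a protocol. In a reference run, draw each timeslot's outcomes independently with the means prescribed by the mask. This run does not involve $\mu$. By (ii), it reaches a pair at which $\mu$ fails to realize the mask with probability at most $T\zeta$, averaged over $\mu$. Fix an instance for which this bound holds.

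On that instance, let the jammer realize the mask until the first timeslot in which it cannot, and play greedily from then on. Up to that timeslot the record has the reference law, so the switch occurs with probability at most $T\zeta$. By (1), the conditional throughput is at most $\alpha V$ before the switch and at most $V$ afterwards. ■

**Theorem 1:** Let $n\ge12$, $k_j\le4n/5$ and $T\ge n^{100}$. Then
$$\frac1{70}\min\Big\{1,\frac{k+\ln T}{k_j}\Big\}\ \le\ \alpha^*(T)\ \le\ \min\Big\{1,\ 400\,\frac{k+\ln T}{k_j}\Big\}.$$
The left inequality holds for every $k_j<n$. The right inequality holds for every $T\ge n^2$, even if the record includes $c_{f,t}$ for all $n$ channels.

*Proof:* *Achievability.* Apply Lemma 4 with Lemma 3(a) and $\omega=1$, and again with Lemma 3(b) and $\omega=T^{-1/2}$. Both applications are valid because $\sqrt T\ge n^{42}\ln T$. They give
$$\alpha_1=\min\{1,k/d\},\qquad \alpha_2=1-T^{-1/(2d)}\ge\min\Big\{\frac12,\frac{\ln T}{4d}\Big\}.$$
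Lemma 1(a) gives $d\le7\max\{k,k_j\}$. If $k>k_j$, then $\alpha_1\ge1/7$. Otherwise,
$$\max\{\alpha_1,\alpha_2\}\ge\min\Big\{\frac12,\frac{k+\ln T}{35k_j}\Big\}.$$
Since $\alpha_1\ge1/n$, subtracting $6/n^2$ loses at most half of the maximum.

*Impossibility.* Put $s=k+\lceil2\ln(k_jT)\rceil\le3(k+\ln T)$. We prove that $\alpha^*(T)\le129s/k_j$. This is trivial unless $4s\le k_j$, and in that case $m=k_j+s\le n$.

Call channels $1,\dots,m$ live, and set $\mu_f=0$ elsewhere. Choose a uniformly random set $B$ of $4s$ live channels. These are *poor*, with $\mu_f=\rho:=(4s/m)^2$. The remaining live channels are *good*, with $\mu_f=1$.

Let $a_f=1/(8s)$ on poor channels and $a_f=1/(2m)$ on good channels. The marginals $p=k_sa$ and $q=k_ra$ are feasible, and they give $\mu_fp_fq_f=k_sk_r/(4m^2)$ on every live channel. Hence
$$V\ge\frac{s\,k_sk_r}{4m^2}\ge n^{-3}. \tag{5}$$

Given arbitrary $(p,q)$, put $y_f=(p_f/k_s+q_f/k_r)/2$. Then $\sum_fy_f\le1$ and $p_fq_f\le k_sk_ry_f^2$. Let $F$ contain the $\lceil m/2\rceil$ live channels with the smallest $y_f$, with ties broken by index. Then $y_f\le2/m$ on $F$. Define the mask to be $\rho$ on $F$ and zero elsewhere. By (5), its throughput is at most
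$$\frac{2\rho k_sk_r}{m}\le\frac{128s}{m}V.$$

To realize the mask, jam all live channels outside $F$, and jam each good channel in $F$ independently with probability $1-\rho$. Leave the poor channels in $F$ alone. The outcomes on all $n$ channels are then independent with the required means.

This jams at most $m-|B\cap F|$ channels, which is within budget whenever $|B\cap F|\ge s$. The mean of $|B\cap F|$ is at least $2s$, so Hoeffding's inequality gives
$$\Pr[|B\cap F|<s]\le e^{-s/2}\le\frac1{k_jT}.$$
Lemma 5 now yields $\alpha^*(T)\le128s/m+1/k_j\le129s/k_j$. Since the law of the entire outcome vector is matched, the same proof applies when that vector is recorded. ■

### C. The Sharp Law for Single Radios

The next lemma constructs a random instance on which no probability vector does substantially better than a Jeffreys template does in Lemma 3(c).

**Lemma 6:** Let $0<\alpha<1$. Draw an integer $I\ge0$ with
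$$\Pr[I=i]=\sqrt{1-\alpha}\binom{2i}{i}(\alpha/4)^i.$$
Given $I=i$, let $\Gamma$ be a sum of $2i$ independent exponential variables of mean one. Then $\mathbb E\Gamma=\alpha/(1-\alpha)$. Moreover, for independent copies $\Gamma_1,\dots,\Gamma_m$, every positive probability vector $y$ and every $L>0$,
$$\Pr\Big[\sum_f\Gamma_f\ge L\ \text{ and }\ \sum_f\frac{\Gamma_f^2}{y_f}\le\frac{L^2}\alpha\Big]\le(1-\alpha)^{m/2}. \tag{6}$$

*Proof:* The series $\sum_i\binom{2i}i(\alpha/4)^i=(1-\alpha)^{-1/2}$ and its derivative give the normalization and the mean. For $i\ge1$ and $b>0$,
$$\mathbb E\big[e^{\Gamma-\Gamma^2/b}\mid I=i\big]=\int_0^\infty\frac{x^{2i-1}e^{-x^2/b}}{(2i-1)!}\,dx=\frac{i!\,b^i}{(2i)!}.$$
The last expression is also correct for $i=0$. Summing over $i$ gives
$$\mathbb Ee^{\Gamma-\Gamma^2/b}=\sqrt{1-\alpha}\;e^{\alpha b/4}.$$
Take $b=2Ly_f/\alpha$ for coordinate $f$, and multiply over the coordinates:
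$$\mathbb E\exp\Big(\sum_f\Gamma_f-\frac\alpha{2L}\sum_f\frac{\Gamma_f^2}{y_f}\Big)=(1-\alpha)^{m/2}e^{L/2}.$$
On the event in (6) the exponent is at least $L/2$. Markov's inequality completes the proof. ■

**Theorem 2:** Let $k_s=k_r=1$. Let $n\to\infty$, with $1\le k_j<n$ and $\ln T/\ln n\to\infty$. Then
$$(1-o(1))\big(1-T^{-2/\min\{n,2k_j\}}\big)\ \le\ \alpha^*(T)\ \le\ (1+o(1))\big(1-T^{-2/k_j}\big).$$
If in addition $\ln T=o(k_j)$ or $k_j/n\to1$, then
$$\alpha^*(T)=(1+o(1))\big(1-T^{-2/k_j}\big).$$

*Proof:* We repeatedly use the inequality $1-e^{-cx}\ge c(1-e^{-x})$ for $x\ge0$ and $0\le c\le1$. It is reversed for $c\ge1$.

*Achievability.* Take the plan from Lemma 1(b), for which $d\le\min\{n,2k_j\}$. Define $\alpha$ by
$$(1-\alpha)^{d/2}=\frac{2n^{43}\ln T}{T}=T^{-1+o(1)}.$$
Lemmas 3(c) and 4 show that Algorithm 1 attains the fraction
$$\alpha-6/n^2\ge(1-o(1))(1-T^{-2/d}), \tag{7}$$
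uniformly over admissible instances. This proves the left inequality, which matches the right one when $k_j/n\to1$.

Now suppose $\ln T=o(k_j)$, so that $\alpha_0=1-T^{-2/k_j}\to0$. If $(d-k_j)/d<\alpha_0$, then $d=(1+o(1))k_j$, and (7) gives $(1-o(1))\alpha_0$. Otherwise, Lemmas 1(b) and 3(c) show that the flat template $\alpha_0$-covers every relabeling of the plan. Lemma 4 then gives $(1-o(1))\alpha_0$ again.

*Impossibility.* The bound is trivial if $\ln T/k_j\to\infty$. By passing to subsequences, we may therefore assume $\ln T=O(k_j)$. Fix $\delta\in(0,1/2)$ and put
$$m=k_j+1,\qquad \alpha=1-T^{-2(1+\delta)/m},\qquad \beta=\frac\alpha{1-\alpha},\qquad L=(1-\delta)\beta m.$$
Then $\alpha$ is bounded away from one, and $\alpha m\to\infty$.

Draw $\Gamma_1,\dots,\Gamma_m$ as in Lemma 6, and let $\mathcal E$ be the event
$$\Big|\sum_f\Gamma_f-\beta m\Big|\le\delta\beta m,\qquad \max_f\Gamma_f\le(\beta m)^{1/3}.$$
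Both $\mathbb E\Gamma^2$ and $\mathbb E\Gamma^4$ are at most $\sum_{i\ge1}\alpha^i(2i+3)^4=O(\alpha)$. Chebyshev's inequality and a fourth-moment union bound therefore give $\Pr[\mathcal E]\to1$.

Condition on $\mathcal E$, and define
$$a_f=\Gamma_f+\delta\beta,\qquad \rho=(\delta\beta)^2,\qquad \mu_f=\rho/a_f^2\le1\qquad(f\le m).$$
Set $\mu_f=0$ for $f>m$. Using $p=q=a/\sum_fa_f$ in (2) gives
$$V\ge\frac{\rho}{((1+2\delta)\beta m)^2}=\frac{\delta^2}{(1+2\delta)^2m^2}. \tag{8}$$
So the instance is admissible for large $n$.

Given $(p,q)$, choose by a fixed rule a probability vector $y^0$ on $\{1,\dots,m\}$ with $y^0_f\ge(p_f+q_f)/2$. Put $y_f=(1-\delta)y^0_f+\delta/m$. Define the mask by
$$\nu_f=\frac{\alpha\rho}{L^2y_f}\qquad(f\le m),$$
and let it be zero elsewhere. Since $p_fq_f\le(y_f^0)^2\le y^0_fy_f/(1-\delta)$, inequality (8) bounds its throughput by
$$\frac{\alpha\rho}{(1-\delta)L^2}\le\frac{(1+2\delta)^2}{(1-\delta)^3}\,\alpha V.$$

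Because $k_r=1$, realizing the mask only requires the right marginals. Channel $f\le m$ must be left unjammed with probability
$$\pi_f=\frac{\nu_f}{\mu_f}=\frac{\alpha a_f^2}{L^2y_f}.$$
On $\mathcal E$ we have $\pi_f\le\alpha m\,a_f^2/(\delta L^2)=O((\beta m)^{-1/3})$. Hence $\nu_f\le\pi_f\le1$ for large $n$.

The jamming probabilities $1-\pi_f$ sum to at most $k_j=m-1$ exactly when $\sum_f\pi_f\ge1$. If this fails, then $\sum_f\Gamma_f^2/y_f<L^2/\alpha$, while $\mathcal E$ ensures that $\sum_f\Gamma_f\ge L$. By (6), failure has conditional probability at most
$$\zeta=\frac{(1-\alpha)^{m/2}}{\Pr[\mathcal E]}\le2T^{-1-\delta}.$$

Lemma 5 now gives
$$\alpha^*(T)\le\frac{(1+2\delta)^2(1+\delta)}{(1-\delta)^3}\big(1-T^{-2/k_j}\big)+2T^{-\delta}.$$
The last term is $o(1/n)$, whereas $1-T^{-2/k_j}\ge1/n$. Letting $\delta\to0$ finishes the proof. ■

### D. Learning From Sensing Results

**Theorem 3:** Suppose the sender may also use the exact idle or busy state of each channel it has selected. If $n\ge12$ and $T\ge n^{100}$, some protocol delivers at least $(1-6/n^2)VT$ packets in expectation, on every admissible instance and against every jammer.

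*Proof:* The sender spends one block sensing each channel. By Hoeffding's inequality, all its estimates of $\mu_f$ are within $\xi$, except with probability at most $\gamma$. It then computes a maximizer $(p,q)$ of (2) for these estimates. Under the true statistics, this pair has throughput at least $V-2n\xi$ against every jammed set.

In all remaining blocks the sender uses $(1-\gamma)p+(\gamma/n)\mathbf 1$, and the receiver acts as in Algorithm 1. The proof of (4) did not require $k_s\ge k_r$. Hence, on the event (3), each of these blocks has rate at least
$$(1-2\gamma)V-(3n+1)\xi\ge(1-3\gamma)V.$$
At most $(n+1)H\le\gamma T$ timeslots lie outside these blocks. The expected total is therefore at least $(1-2\gamma)(1-\gamma)(1-3\gamma)VT\ge(1-6\gamma)VT$. ■

**Discussion.** Consider single radios, $k_j=\lfloor n/2\rfloor$ and $T=n^c$ for a fixed $c\ge100$. By Theorem 1, the best protocol that learns from delivery outcomes guarantees a $\Theta(\ln n/n)$ fraction of $V$. By Theorem 3, using exact sensing results raises the fraction to $1-o(1)$, even though the receiver never sees those results.

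Our impossibility results also apply to protocols designed for Markov traffic, since memoryless traffic is a special case. Our achievability results are proved only for memoryless traffic. We do not determine the leading constant for several radios. For single radios it also remains open when $\ln T=\Theta(k_j)$ and $k_j/n$ is bounded away from one. There the bounds of Theorem 2 differ by a factor of at most $2+o(1)$.

## VII. Conclusion

We have bounded how far keyless anti-jamming access can be improved when the users learn from delivery outcomes and the jammer overhears the past. Under the assumptions of Theorem 1, the best guaranteed fraction of the known-statistics throughput is of order $\min\{1,(k+\ln T)/k_j\}$. Up to constants, multiplying the horizon by $e$ is thus worth one additional radio. For single radios, in the regimes of Theorem 2, the fraction is asymptotically $1-T^{-2/k_j}$. A better bandit algorithm cannot remove this limit, but exact sensing results at the sender do.
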